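# The Parallel Time of First Fit Decreasing on Sorted Lists of Big Items

Claude

*Autonomous unpublished manuscript*

Anderson, Mayr, and Warmuth showed that the first-fit-decreasing (FFD) packing of a sorted list of $n$ items of size at least $\varepsilon$ can be found in parallel time $c_\varepsilon\log n$, with $c_\varepsilon$ polynomial in $1/\varepsilon$. We show that, for unbounded fan-in circuits and concurrent-write PRAMs, the correct dependence on $\varepsilon$ is $\lambda=\varepsilon^{-1}\log\varepsilon^{-1}$. Let $\varepsilon$ be sufficiently small, and let $\lambda\log\varepsilon^{-1}$ be at most a small multiple of $\log n$. Then circuits of depth $O(\lambda)$ and fixed polynomial size compute the packing of a sorted list. If the depth is a sufficiently small multiple of $\lambda$, merely counting the bins requires size $n^{1/\varepsilon}$. This lower bound uses no unproved hypothesis. We also determine the trade-off between depth and size down to depth of order $\log\varepsilon^{-1}$. Finally, for $d\ge2$ and $1/\varepsilon=\Theta(\log^d n/\log\log n)$, the problem is hard for $\mathcal{NC}^d$ and belongs to $\mathcal{AC}^d$.

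## 1. INTRODUCTION

This paper is about how the parallel time needed to carry out *first fit decreasing* (FFD) depends on the size of the smallest item. The heuristic packs items with sizes in $(0,1)$ into unit bins. It takes the items from largest to smallest and gives each to the earliest bin with room for it.

Anderson, Mayr, and Warmuth (1989) proved two complementary results about FFD. It is $\mathcal P$-complete in general, even with unary sizes. Yet a sorted list with all sizes at least $\varepsilon$ can be packed in time $c_\varepsilon\log n$ by an EREW PRAM with $n/\log n$ processors. Their algorithm treats monotone runs of partly filled bins one after another, and $c_\varepsilon$ is a polynomial derived from a bound of $O(\varepsilon^{-3})$ on the number of runs. Their completeness result suggests that some power of $1/\varepsilon$ cannot be avoided. It does not identify the power, and it is conditional. We know of no later work that settles this dependence.

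Our model is the circuit with AND and OR gates of unbounded fan-in and negations at the inputs. Depth and size correspond, up to a constant factor and a polynomial respectively, to time and processors on a CRCW PRAM with words of logarithmic length (Stockmeyer and Vishkin, 1984). Logarithms are binary, and for $0<\varepsilon\le\frac12$ we write

$$K=1/\varepsilon,\qquad \lambda=K\log K .$$

An instance of the problem $\mathrm{FFD}_\varepsilon$ consists of binary integers $Q>a_1\ge\dots\ge a_n\ge\varepsilon Q$ and $m\le n$. The question is whether FFD uses more than $m$ bins for the items $a_i/Q$. The instance is *short* if $Q\le n^2$. As in the algorithm of Anderson *et al.*, the list is always given in sorted order.

Our main result is that short instances require depth $\Theta(\lambda)$ at any fixed, sufficiently large polynomial size. This holds when $\varepsilon$ is small enough and $\lambda\log K$ is at most a small multiple of $\log n$. Under the same conditions, the least size at depth $T$ is

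$$n^{K^{\Theta(\lambda/T)}}$$

for all $T$ between a large multiple of $\log K$ and a small multiple of $\lambda$. At the end of the permitted range of $\varepsilon$, the depth bound is $\Omega(\log n/\log\log n)$. A bound of larger order against all polynomial sizes would place $\mathcal P$ outside nonuniform $\mathcal{NC}^1$. For smaller items we therefore prove hardness instead. It implies that the exponent one of $1/\varepsilon$ cannot be lowered, even at the price of a fixed polylogarithmic factor, unless the $\mathcal{NC}$ hierarchy collapses. Our analysis also gives $c_\varepsilon=O(\lambda)$ in the original EREW setting.

The lower bound is a reduction from formulas shown to be hard by Chen, Oliveira, Servedio, and Tan (2016). From Anderson *et al.* we take two ideas: recording a truth value by the item that is left over, and creating bins of variable capacity with large items. In their reduction $1/\varepsilon$ grows with the number of gates. In ours, $\Omega(\lambda)$ layers of arbitrary width are evaluated without using any item below $\varepsilon$. Our algorithm is a variant of theirs. The new parts are a tight count of its steps, a constant-depth implementation of a step, and a way to do many steps at once.

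We call the unused space in a bin its *gap*. A *run* is a stretch of a sequence of bins along which the gaps do not decrease; Anderson *et al.* call this a pre-run. We often use their observation that FFD can be executed bin by bin, each bin repeatedly taking the first remaining item that fits.

## 2. LOWER BOUND PROOF FOR FFD

**THEOREM 1.** *There are constants $\gamma,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\lambda\log K\le\gamma\log n$, and $1\le T\le\gamma\lambda$. Every circuit of depth $T$ that decides $\mathrm{FFD}_\varepsilon$ on short instances with $n$ items has size at least*

$$n^{K^{\gamma\lambda/T}}\ \ge\ n^{1/\varepsilon}.$$

The reduction has three stages. We first produce many runs with prescribed gaps. We then interpret these gaps as instructions acting on the small items. Finally, we use the instructions to evaluate formulas.

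**LEMMA 2.1.** *Let $h\ge1$ and $B=4^{-h}$, and let $B/\eta$ be a positive integer. Let $b_1,\dots,b_m$ be a sequence of multiples of $\eta$ in $[0,B)$ that can be cut into at most $h4^{h-1}$ non-decreasing pieces. Then there is a list of items, with sizes in $[B,1)$ that are multiples of $4^{-h}\eta$, for which FFD uses $m$ bins and leaves a gap in $[b_\ell,b_\ell+\eta)$ in the $\ell$th bin.*

*Proof.* There are $h4^{h-1}$ integer triples $(j,k,i)$ with

$$0\le j<h,\qquad 4^j\le k<2\cdot4^j,\qquad 4^{h-j-1}\le i<2\cdot4^{h-j-1}.$$

Assign the pieces to these triples in lexicographic order, and call $j$ the *level*. For every entry $b$ of the piece assigned to $(j,k,i)$, create one *plug* of size $iB$ and $k$ *main items* of size $x$. Here $x$ is $(1-iB-b)/k$ rounded down to a multiple of $4^{-h}\eta$. The number $\rho=1-kx$ satisfies

$$iB+b\le\rho<iB+b+\eta\le(i+1)B\le\tfrac12 4^{-j}\le\frac1{k+1}.$$

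Thus $1/(k+1)<x<1/k$. The main items of level $j$ lie in $(\frac124^{-j},4^{-j})$ and are created in non-increasing order. The plugs of level $j$ lie in $[\frac144^{-j},\frac124^{-j})$. Hence FFD treats the levels in order, and within a level it packs the main items first.

Suppose that all bins used by earlier levels have gaps below $B$, so that they accept nothing more. Each group of $k$ main items enters a new bin and leaves the gap $\rho$, which is too small for any main item of this level. The plugs then arrive in decreasing order of $i$. When those of size $iB$ arrive, the bins with larger $i$ already have gaps below $B$, and those with smaller $i$ have gaps below $iB$. Each bin with parameter $i$ accepts exactly one plug, and this uses up the plugs of that size. Its gap becomes $\rho-iB\in[b,b+\eta)$, which is below $B$. ■

For the second stage, let $\varepsilon$ be sufficiently small and put

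$$h=\left\lfloor\frac{\log K-2}{3}\right\rfloor,\qquad q=2^h,\qquad\kappa=2q,\qquad\Lambda=q\,(h4^{h-1}-1).$$

Then $q\ge K^{1/4}$, $\Lambda\le\lambda$, and $\Lambda=\Omega(\lambda)$.

Consider a multiset of integers in $[0,M)$, called *keys*. To *probe* $p$ is to delete the largest key not exceeding $p$, if there is one. An *instruction* is a pair of integers $(k,c)$ with $0\le k<\kappa$ and $0\le c<\kappa M$. It deletes the $k$ largest keys and then probes $c-Y$, where $Y$ is their sum. We call $k$ its *arity*, and we only use the instruction when at least $k$ keys are present.

A *pass* is a sequence of instructions with a common arity and non-decreasing $c$. A *key program* consists of at most $\Lambda$ passes followed by one instruction of arity zero. Pass number $t=0,1,\dots$ is required to have arity $q+(t\bmod q)$.

**LEMMA 2.2.** *Given a key program with $m$ instructions and a multiset of keys in $[0,M)$, there is a list for which FFD uses more than $m$ bins if and only if some key survives the program. Its sizes are at least $\varepsilon$ and have common denominator $2\kappa^216^hM$. The list consists of items depending only on the program and $M$, followed by one smaller item per key, whose size is an increasing function of the key.*

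*Proof.* Let $A=\kappa M$, $B=4^{-h}$, and $\eta=B/(2\kappa A)$. Represent the key $y$ by an item of size $(A+y)\eta$. This is less than $B$ and at least $2^{-3h-2}\ge\varepsilon$. Represent the instruction $(k,c)$ by a bin of capacity $((k+1)A+c)\eta<B$.

This bin takes the $k$ largest remaining items, because the sum $Y$ of their keys is less than $A$. Its gap is then $(A+c-Y)\eta$, so it takes the item with the largest key not exceeding $c-Y$, if there is one. After that item, at most $c\eta<A\eta$ is left and nothing else fits. The bin therefore executes the instruction.

Since $c<A$, capacities increase with the lexicographic order of $(k,c)$. Thus $q$ consecutive passes with arities $q,\dots,2q-1$ form a single non-decreasing piece. The whole program has at most $h4^{h-1}$ pieces, and Lemma 2.1 supplies the bins. The excess of less than $\eta$ in each gap has no effect on items that are multiples of $\eta$. ■

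For the third stage, define a *string program* to be a fixed sequence of *stages*, each transforming a string of bits in one of the following ways.

- AND: cut the string into blocks of length at most $q$, and replace each block by its conjunction.
- OR: cut it into blocks of any length, and replace each block by its disjunction.
- COPY: replace each bit by zero, one, or two adjacent copies.
- RIFFLE: cut it into a prefix and a suffix, and interleave them, keeping the order within each.

All choices are independent of the values of the bits. The last string is a single bit, the output. The *weight* of a program whose strings have length at most $s$ is a product with one factor per stage: the greatest block length for OR, $s$ for COPY, and $1$ otherwise.

**LEMMA 2.3.** *Let a string program have at most $\Lambda/3$ stages, strings of length at most $s$, and weight $F$. For every $n\ge K(s\Lambda+2)$, its inputs can be mapped to instances of $\mathrm{FFD}_\varepsilon$ with $n$ items and $Q\le sFK^{O(\Lambda)}$ so that the answer equals the output of the program. Every bit of the instance is a constant, an input bit, or the negation of an input bit.*

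*Proof.* A string $x_1,\dots,x_\ell$ is represented by a *layer* of keys $e_i+v_i$. The *anchors* $e_i$ do not depend on the input, and $x_i=1$ exactly when the *value* $v_i$ is positive. The layer has *pitch* $\sigma$ if, on all inputs,

$$0\le v_i\le\sigma,\qquad v_{i+1}\le e_i-e_{i+1}\le\sigma .$$

In particular, its keys are in non-increasing order. The input layer has $v_i=x_i$, anchors two apart, and pitch 2. All other initial keys will be constants. Each later layer is formed in an interval reserved for it, below the interval of its predecessor.

*Reading a layer.* Suppose that a layer of pitch $\sigma$ holds the largest keys, and that the next pass has arity $k$. Cut the layer into consecutive groups of at most $q$ keys. Pad each group to $k$ keys by including copies of its last anchor in the initial multiset. The $j$th padded group has sum $\alpha_j+V_j$, where $\alpha_j$ is constant and $V_j$ is the sum of its values. With $G=q\sigma$ and $\Delta=\kappa^2\sigma$, we have

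$$0\le V_j\le G<\Delta,\qquad \alpha_j-\alpha_{j+1}\le k(2q-1)\sigma<\Delta .$$

Choose positions $p_1<p_2<\cdots$, spaced $\Delta$ apart, in the next interval. The instructions $(k,p_j+\alpha_j)$ then form a pass. The $j$th of them deletes the $j$th padded group and probes $p_j-V_j\in[p_j-G,p_j]$.

*Forming the next layer.* The probes act on the gadgets of Table I, whose keys belong to the initial multiset.

**TABLE I.** Gadgets and Their Surviving Keys ($p=p_j$, $V=V_j$)

| Gadget | Initial keys | Survivors | New anchors |
|---|---|---|---|
| Threshold $\tau$, $1\le\tau\le G$ | $p-G,\ p-\tau+1$ | $p-G$ if $V<\tau$; otherwise $p-\tau+1$ | $p-G$ |
| Erase | $p-G$ | none | none |
| Double | $p-G,\ p-1,\ p$ | $p-1,\ p-G$ if $V=0$; $p,\ p-1$ if $V\ge2$ | $p-1,\ p-G$ |
| Or of groups $j,\dots,j'$ | $p_j-G,\ p_j,\ p_{j+1},\dots,p_{j'}$ | $p_i$ for the last $i$ with $V_i>0$; $p_j-G$ if there is none | $p_j-G$ |

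The first three rows are immediate. For the last row, just before probe $i$ exactly one key of the gadget remains below $p_i$, and it is at most $p_i-G$. If $V_i=0$, the probe deletes $p_i$. Otherwise it deletes that lower key and leaves $p_i$. The row follows by induction.

Every probe finds a key within its own gadget. Extra copies of the new anchors do not change the key that a probe deletes, so the padding for the next pass is left intact. The survivors form a layer in which the groups appear in reverse order. Its pitch is $f\Delta$, where $f$ is the greatest number of groups in an or-gadget if these are used, $f=s$ if erasing is used, and $f=1$ otherwise.

*Simulating a stage.* First make a pass with one layer key per group and threshold 1. This reverses the string and makes all positive values equal to one constant $g\ge2$. A second pass restores the order and performs the operation. For AND, the groups are the blocks, and a block of length $b$ gets threshold $bg$. For OR, we use groups of one key and an or-gadget for each block. For COPY, we use groups of one key with erase, threshold 1, or double.

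For RIFFLE, the second pass is replaced by two passes, one for each part of the string, with groups of one key and threshold 1. Their positions are drawn from a common progression with difference $\Delta$, according to the required interleaving. Within each pass, successive positions still increase by at least $\Delta$.

At most $\Lambda$ passes are used. We finish with the instruction $(0,e)$, where $e$ is the anchor of the one remaining key. This key survives exactly when the output is 1.

*The size of the instance.* No pitch exceeds $2F\kappa^{2\Lambda}$, and each interval needs length at most $s$ times this bound. After a translation, all keys and positions lie in $[0,M)$ with $M\le sFK^{O(\Lambda)}$. Also $0\le p_j+\alpha_j<\kappa M$, as required. Now apply Lemma 2.2. There are at most $s\Lambda+1$ instructions and at most one surviving key, so FFD uses at most $s\Lambda+2$ bins, each with at most $K$ items. Prepend items of size $1-1/Q$ to reach $n$ items. Each occupies a bin alone, and we increase $m$ accordingly. The same order is sorted for all inputs, and each size depends on at most one input bit. ■

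We now state the result of Chen *et al.* (2016, Theorem 2 and Definition 3 of the arXiv version). Let $w$ be a sufficiently large 100th power, $2\le u\le w^{33/100}$, and $T\ge1$. Consider the read-once formula with $T+1$ layers of OR gates alternating with $T$ layers of AND gates. Its AND gates have fan-in $u$, its bottom OR gates have fan-in $w^{33/100}$, and its other OR gates have fan-in $w$. *Every circuit of depth $T$ computing this formula has size at least $w^{\beta u}$, where $\beta>0$ is an absolute constant.*

*Proof of Theorem 1.* Put

$$j=\lfloor\Lambda/(3T)\rfloor-2,\qquad u=q^j,\qquad w=\lfloor n^{1/(400T)}\rfloor^{100}.$$

If $\gamma$ is small enough, then $j\ge\Lambda/(6T)\ge24$, the number $w$ is sufficiently large, and $n^{1/(8T)}\le w\le n^{1/(4T)}$. Moreover $u^T\le K^\Lambda\le n^\gamma\le n^{1/25}$, so $u\le w^{33/100}$.

A string program evaluates the formula with one stage per OR layer and $j$ stages per AND layer. It has $Tj+T+1\le\Lambda/3$ stages, and

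$$F\le w^{T+1}\le n^{1/2},\qquad s\le u^Tw^{T+1}\le n^{0.54}.$$

For small $\gamma$, Lemma 2.3 therefore gives short instances with $n$ items. Substituting constants and literals into a circuit for $\mathrm{FFD}_\varepsilon$ gives a circuit for the formula. Its size is at least $n^{\beta u/(8T)}$. Since $T\le K^2$, and we may assume $K\ge8/\beta$,

$$\frac{\beta u}{8T}\ge K^{j/4-3}\ge K^{j/8}\ge K^{\Lambda/(48T)}\ge K^{\gamma\lambda/T}.\qquad ■$$

## 3. HARDNESS FOR SMALLER ITEMS

Once $\lambda$ exceeds $\log n$, there are enough passes to route the wires of an arbitrary circuit. The classes in this section are logspace-uniform.

**THEOREM 2.** *Fix an integer $d\ge2$. Let $1/\varepsilon(n)=\Theta(\log^d n/\log\log n)$ be an integer computable in space $O(\log n)$. Then $\mathrm{FFD}_{\varepsilon(n)}$, with sizes in binary, belongs to $\mathcal{AC}^d$ and is hard for $\mathcal{NC}^d$ under logspace reductions.*

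*Proof.* Membership follows from Theorem 3 below, since $\lambda=\Theta(\log^d n)$.

For hardness, take a circuit with fan-in two. By standard transformations, we may assume that it is monotone in the input literals and has $D=O(\log^d s)$ levels of at most $s$ nodes, with wires only between adjacent levels. Here $s$ is polynomial in the input length. Divide the levels into bands of height $\lceil\log s\rceil$, the last possibly shorter. Unfold every node at the top of a band into a binary tree over the bottom of the band; in the last band, unfold only the output. The trees of one band have at most $2s^2$ leaves in all.

Starting from the string of bottom values, $O(\log s)$ COPY stages produce the required number of copies of each. Then $O(\log s)$ RIFFLE stages arrange the copies in leaf order. This is a familiar property of riffle shuffles: sort the target arrangement back into the source arrangement by binary radix sort, and note that the inverse of each pass is a riffle. Finally, each level of the trees is evaluated by one AND stage and one OR stage.

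The resulting string program has $O(D+\log s)$ stages and strings of length at most $2s^2$. If $n$ is a sufficiently large fixed power of $s$, Lemma 2.3 applies with $\varepsilon=\varepsilon(n)$.

The arrangement after $i$ passes of radix sort is the stable order by the last $i$ bits, so the program can be written down in logarithmic space. Each number in the instance is given by an expression of bounded depth in iterated sums, iterated products, and integer division. These too can be evaluated in logarithmic space (Chiu, Davida, and Litow, 2001). ■

**COROLLARY.** *Suppose that, for fixed $0<\delta<1$ and $a\ge0$, the problems $\mathrm{FFD}_\varepsilon$ have uniform circuits of size $N^{O(1)}$ and depth $O(\varepsilon^{-(1-\delta)}\log^aN)$ for all $\varepsilon$, where $N$ is the input length. Then the $\mathcal{NC}$ hierarchy collapses.*

*Proof.* Passing to bounded fan-in costs a factor $O(\log N)$ in depth. Hence Theorem 2 gives $\mathcal{NC}^d=\mathcal{NC}^{d-1}$ whenever $d\ge3$ and $\delta d\ge a+2$. ■

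## 4. A MATCHING ALGORITHM FOR BIG ITEMS

**THEOREM 3.** *The FFD packing of a sorted list of $n$ items of size at least $\varepsilon$ can be computed*

*(a) in time $O(\lambda\log n)$ on an EREW PRAM with $n/\log n$ processors and unit-cost arithmetic;*

*(b) if $K\le\log^an$, by uniform circuits of depth $O(\lambda)$ and size polynomial in the input length. The constants and the polynomial depend only on $a$.*

We prove (a) here and (b) in the next section. Both rest on the following property of FFD packings. The *spread* of a run is its last gap minus its first gap.

**LEMMA 4.1.** *Let $0<\theta<1$, and let FFD pack items of size at least $\theta$ into a row of bins, some of which may remain empty. The subsequence of bins with gap at least $\theta$ can be cut into runs so that*

$$\sum_{\text{runs}}(\theta+\text{spread})\le\ln(1/\theta)+4 .$$

*Proof.* Remove the other bins and their items. FFD packs the remaining items exactly as before, so we may assume that all final gaps are at least $\theta$.

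Divide the sizes into at most $1/\theta$ *classes* $[g\theta,(g+1)\theta)$, $g\ge1$. The items of one class enter bins in non-decreasing order of index. Indeed, if $u$ follows $v$ in the same class and enters an earlier bin, then that bin had gap at least $u+\theta>v$ when $v$ was packed, which is impossible.

We pack one class at a time and maintain a set of cuts between adjacent bins. An adjacent pair costs $\theta$ if it is cut. Otherwise it costs the second gap minus the first, and we keep this difference non-negative. Initially there are no cuts and the total cost is zero. At the end, the sum in the lemma is the total cost plus $\theta$.

Consider a class $u_1\ge\dots\ge u_l$, and let $z$ be the bin receiving $u_l$. Cut on both sides of $z$, at an additional cost of at most $2\theta$. Pairs beyond $z$ do not change.

Now take an uncut pair of bins before $z$, with gaps $s\le s'$ before this class is packed. Let the first receive $u_{p+1},\dots,u_{p+k}$, and let the second receive the next $k'$ items. Either number may be zero. Each bin rejects the item following those it receives, so

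$$s<u_{p+1}+\dots+u_{p+k+1},\qquad s'<u_{p+k+1}+\dots+u_{p+k+k'+1}.\tag{1}$$

If $k'<k$, the last sum is at most $u_{p+1}+\dots+u_{p+k}\le s$, a contradiction. If $k'=k$, leave the pair uncut. Its cost increases by

$$\sum_{j=1}^k(u_{p+j}-u_{p+k+j})\ge0.$$

If $k'>k$, cut the pair. In this case $s'\ge\theta+u_{p+k+1}+\dots+u_{p+2k+1}$. By (1), the cost increases by

$$\theta-(s'-s)<\sum_{j=1}^k(u_{p+j}-u_{p+k+1+j}).$$

The total increase for these pairs is thus bounded by a sum of terms $u_i-u_{i'}$. Each index occurs at most once as $i$, and $0<i'-i\le k+1$, where $k$ is the number of items of this class in the bin of $u_i$.

For a fixed $e$, at most $1+1/u_e$ terms have $i\le e<i'$. To see this, take the least such $i$; the number of terms is at most $e-i+1$. If $u_i$ and $u_e$ share a bin, then $e-i+1\le1/u_e$. Otherwise all $k$ items of the class in the bin of $u_i$ have size at least $u_e$, and $e-i+1\le k+1\le1+1/u_e$.

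Consequently the class increases the cost by at most

$$2\theta+\sum_{e<l}(u_e-u_{e+1})\Bigl(1+\frac1{u_e}\Bigr)\le2\theta+\int_{u_l}^{u_1}\Bigl(1+\frac1y\Bigr)dy .$$

Summing over the classes gives at most $3+\ln(1/\theta)$. ■

In particular, for $\theta\le\frac12$ there are $O(\theta^{-1}\log\theta^{-1})$ runs. This order is best possible: apply Lemma 2.1 to a strictly decreasing sequence of $h4^{h-1}$ numbers in $[B/2,B)$.

The algorithm starts with $n$ empty bins and has a *phase* for each $\theta=2^{-1},2^{-2},\dots,2^{-\lceil\log K\rceil}$. Phase $\theta$ packs the items with sizes in $[\theta,2\theta)$. It visits, in order, the *active* bins, those with gap at least $\theta$ at the start of the phase. While items remain, it repeats the following step, which combines the forward packing and fill-in routines of Anderson *et al.*

**procedure** *step*;

1. Let $u_1\ge\dots\ge u_l$ be the remaining items of the phase, and let $s_1,s_2,\dots$ be the gaps of the unvisited active bins. Let $k\ge0$ be greatest with $u_1+\dots+u_k\le s_1$. If $k=l$, put all the items into the first bin and stop. Such a step is called *final*.
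2. Let the $j$th *chunk* be $u_{(j-1)k+1},\dots,u_{jk}$, and let $t_j$ be $s_j$ minus its total size. Choose $r$ greatest with $s_1\le\dots\le s_r$, $rk<l$, and $t_r<u_{rk+1}$.
3. For $j=1,\dots,r$, give bin $j$ the $j$th chunk. Also give it the first remaining item after $u_{rk}$ of size at most $t_j$, if there is one. Mark these $r$ bins as visited.

The value $r=1$ always qualifies, and

$$0\le t_1\le\dots\le t_r<u_{rk+1}<2\theta .$$

Hence, after taking its chunk, a bin can take none of the remaining items up to $u_{rk+1}$, and at most one later item. By induction on $j$, the step agrees with the bin-by-bin execution of FFD.

**LEMMA 4.2.** *Phase $\theta$ has $O(\theta^{-1}\log\theta^{-1})$ steps. The whole algorithm has $O(\lambda)$ steps.*

*Proof.* At the start of the phase, cut the active bins into runs by Lemma 4.1. Assign each non-final step to the run containing its first bin.

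We claim that $k$ increases strictly between consecutive steps assigned to the same run. Use the notation of the earlier step. Since $s_r\le s_{r+1}$, the index $r+1$ failed one of the other two conditions. If $(r+1)k\ge l$, then at most $k$ items remain. They all fit into $s_{r+1}\ge s_1$, and the next step would be final. Therefore $t_{r+1}\ge u_{(r+1)k+1}$. This says that the $k+1$ items following $u_{rk}$ fit into $s_{r+1}$, and so does any set of at most $k+1$ remaining items. The claim follows.

Let a run have first gap $b$ and last gap $b'$. Let $u$ be the largest remaining item before its first step, and $u'$ the largest after its last step. The first step has $k>b/u-1$ and the last has $k\le b'/u'$. The number of steps assigned to the run is therefore at most

$$\frac{b'}{u'}-\frac bu+2\le\frac{b'-b}{\theta}+2+\Bigl(\frac1{u'}-\frac1u\Bigr).$$

Over all runs, the terms in parentheses add up to at most $1/\theta$. By Lemma 4.1, the others add up to at most $2(\ln(1/\theta)+4)/\theta$. There is at most one final step. Summing the resulting bounds over the phases gives $O(\lambda)$. ■

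Parts 1 and 2 of a step, and the compaction of the lists, are prefix computations. Part 3 is the fill-in problem, which Anderson *et al.* solve by merging and parenthesis matching. All of these take time $O(\log n)$ on an EREW PRAM with $n/\log n$ processors. This proves Theorem 3(a).

## 5. A STEP IN CONSTANT DEPTH

Circuits of constant depth and polynomial size cannot count, so in general they cannot compact a list after deletions. We show that all counts needed by FFD can be read off from positions in sorted arrays. Matching parentheses is easy once their nesting levels are known (cf. Berkman, Schieber, and Vishkin, 1993). The main difficulty is to count the bins that will be active in later phases.

We use the standard facts that comparison, indexing, finding a maximum, and adding $O(\log^an)$ integers have uniform circuits of constant depth and polynomial size (see Vollmer, 1999).

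*Proof of Theorem 3(b).* Between steps we store the partial packing, all gaps, the sorted array of remaining items of the phase, and the index of the last visited bin. For the threshold $\theta'$ of the current phase and of each later phase, and for every $x$, we also store

$$N_{\theta'}(x)=\text{the number of bins among the first }x\text{ with gap at least }\theta'.$$

Initially $N_{\theta'}(x)=x$. The items of a new phase form an interval of the input. The table $N_\theta$ locates the $j$th unvisited active bin. Since $k\le K$, parts 1 and 2 of a step take constant depth. A final step changes only one bin, so consider a non-final step.

*The matching.* Append $r$ dummy items of size zero to $u_{rk+1},\dots,u_l$. Merge these items with $t_1,\dots,t_r$ in increasing order of size. In case of ties, items precede bins, items appear in reverse list order, and bins appear in their own order. Imagine scanning this word with a stack, where an item is pushed and a bin pops the top item. The stack never underflows. Each bin receives precisely the item prescribed in part 3, with a dummy standing for no item.

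The *height* of a symbol is the stack size just after it is read. It is the number of items read minus the number of bins read. Both are ranks in sorted arrays, so all heights can be found in constant depth. An item of height $H$ is popped by the first later bin of height $H-1$. If there is no such bin, it is the $H$th item from the bottom of the final stack, which has $l-rk$ items. Its index in the new sorted array is then $l-rk-H+1$. Dummies come last and are discarded. This gives the new packing, gaps, and item array.

*The counts.* Fix $\theta'\le\theta$ and $J\le r$. We need the number $D(J)$ of bins $j\le J$ whose new gap is at least $\theta'$. For each integer $g$ with $0\le g\le1/\theta'$, we count separately those whose popped item has size in $[g\theta',(g+1)\theta')$.

Such a bin has $t_j\ge(g+1)\theta'$. Its item is therefore on the stack at the moment when exactly the symbols of size less than $(g+1)\theta'$ have been read. The items on that stack have consecutive heights, and those eventually popped form a top segment. Going down this segment, the item sizes do not increase, the indices of the popping bins increase, and their values $t_j$ do not decrease. So the new gaps do not decrease either.

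Each of the three conditions "size at least $g\theta'$", "$j\le J$", and "new gap at least $\theta'$" thus selects an interval of heights in the segment. The items to be counted consequently have distinct, consecutive heights. Their number is zero if there are none, and otherwise is their greatest height minus their least height plus one. Adding these $O(K)$ numbers gives $D(J)$ in constant depth.

All $r$ bins had gap at least $\theta'$ before the step. We therefore decrease $N_{\theta'}(x)$ by $J-D(J)$, where $J$ is the number of these bins among the first $x$. The number $J$ is available from the old table $N_\theta$.

Thus a step takes constant depth, and Lemma 4.2 completes the proof. ■

## 6. TRADING SIZE FOR DEPTH

We finally show that the size bound of Theorem 1 has the correct form at smaller depths as well.

**THEOREM 4.** *There is a constant $C$ such that, if $\lambda\le\log n$ and $C\log K\le T\le\lambda$, the FFD packing of a short instance can be computed in depth $T$ and size $n^{K^{O(\lambda/T)}}$.*

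*Proof.* We show how to perform up to $t=O(\lambda)$ consecutive non-final steps of a phase in absolute constant depth and size $n^{K^{O(t)}}$.

Let $z_1\ge z_2\ge\cdots$ be the items remaining before these steps. Suppose first that the parameters $(k,r)$ of all the steps are known. For $i\ge1$, let $P_a(i,y)$ state that at least $i$ of $z_1,\dots,z_y$ remain after $a$ steps. Thus $P_0(i,y)$ means $i\le y$. With $k,r,s_j,t_j$ referring to step $a$, we claim that $P_a(i,y)$ holds if and only if there are $y'\le y$ and $0\le j\le r$ such that

$$P_{a-1}(rk+r-j+i,\ y')\quad\text{and}\quad(j=0\ \text{ or }\ t_j<z_{y'}).\tag{2}$$

If (2) holds, then among $z_1,\dots,z_{y'}$ at most $rk$ items leave in chunks and at most $r-j$ leave as fill-in. At least $i$ remain. Conversely, let $z_{y'}$ be the $i$th item remaining after the step, and let $j$ count the bins whose value $t$ is less than $z_{y'}$. Each of the other $r-j$ bins had room for $z_{y'}$, so it took an earlier item as fill-in. All $rk$ chunk items are earlier too. This gives (2).

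Furthermore, $t_j<z_{y'}$ holds if and only if there are $y_1,\dots,y_k$ with

$$P_{a-1}((j-1)k+b,\ y_b)\quad(1\le b\le k),\qquad z_{y_1}+\dots+z_{y_k}+z_{y'}>s_j.\tag{3}$$

Indeed, the actual positions of the chunk items satisfy the first conditions, and any other positions satisfying them give sizes no larger.

Together, (2) and (3) express $P_a$ using at most $K+2$ existentially quantified indices and at most $K+1$ unnegated occurrences of $P_{a-1}$. Unfolding down to $P_0$ introduces at most $(K+2)^{t+1}$ indices, each with at most $n+1$ values. Once they are fixed, what remains is a conjunction of comparisons between sums of at most $K+1$ sizes and gaps known before the steps. Every $P_a$ with $a\le t$ therefore has constant depth and size $n^{K^{O(t)}}$. These predicates give all the intermediate item arrays.

Now try all $n^{O(t)}$ sequences of at most $t$ parameter pairs in parallel. For each sequence, apply the circuit of Section 5 to every intermediate array, and check that the step is non-final and has the guessed parameters. The first wrong pair is always detected, because the array preceding it is correct. Select the longest correct sequence, combine its assignments, and add up its changes to the tables $N_{\theta'}$. Follow this by one ordinary step, which takes care of a final step.

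By Lemma 4.2, the total depth is $O(\lambda/t+\log K)$. Taking $t$ to be a sufficiently large constant multiple of $\lambda/T$ proves the theorem. ■
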